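\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cd}{C_{\mathrm d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}

\title{Ties Determine the Communication Cost of\\ Distributed Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ agents that play the same $d$-dimensional linear bandit for $T\ge M$ steps and communicate through a server. We determine, including the leading constant, how many bits an agent must receive for the total regret to have the centralized order $\sqrt{MT}$. For every compact semialgebraic action set the answer is $(p/2+o(1))\log_2M$, whatever the horizon. Here $p$ is the dimension of the family of sets of actions that can tie for the optimum. We show this by (i) developing an algorithm that works on any compact action set, has regret $O(d\sqrt{MT})$, and requires at most one uplink bit from all agents but one; (ii) proving a matching downlink lower bound that holds even when the uplink is unlimited.
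\end{abstract}

\section{Introduction}

Agents that face the same bandit problem have a great deal to gain from one another. Alone, $M$ agents incur a total regret of order $M\sqrt T$. With all data pooled, they incur order $\sqrt{MT}$.

How many bits does this gain cost? Salgia and Zhao~\cite{SZ} posed this question for linear bandits, counting bits in both directions. For the Euclidean unit ball they obtained nearly centralized regret with $O(d\log T)$ uplink and $O(d\log(MT))$ downlink bits per agent, by learning and sharing the unknown parameter one digit at a time. An agent, however, does not need to know the parameter. It needs a good action at each moment, and it has its own rewards to learn from. The cost should therefore depend on the shape of the action set. We identify this dependence.

\subsection{Main Results}

Let $\cA\subset\R^d$ be a compact action set that is semialgebraic, that is, described by finitely many polynomial equations and inequalities. Each $\theta\in\R^d$ has an \emph{optimal set} $\arg\max_{a\in\cA}\ip\theta a$. We call the dimension $p$ of the family of all optimal sets the \emph{tie dimension} of $\cA$. Let $B^*_\cA(M,T,\Lambda)$ be the smallest downlink budget per agent with which the expected total regret can be kept below $\Lambda\sqrt{MT}$. Precise definitions are in Sec.~\ref{sec:model}. All logarithms are to base $2$.

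\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ with the following property. Let $\cA$ be compact and semialgebraic with tie dimension $p$. If $M\to\infty$ with any $T\ge M$ and any $C_0d\le\Lambda\le M^{o(1)}$, then
\[
B^*_\cA(M,T,\Lambda)=\Big(\frac p2+o(1)\Big)\log M .
\]
\end{theorem}

The theorem follows from Theorems~\ref{thm:regret}, \ref{thm:lower} and~\ref{thm:ties}. The table below shows that $p$ is in general neither the dimension of the parameter nor that of the set of extreme actions.

\begin{center}
\begin{tabular}{lccc}
\toprule
Action set & $d$ & dimension of extreme points & $p$\\
\midrule
Finite set or polytope & any & $0$ & $0$\\
Euclidean ball & any & $d-1$ & $d-1$\\
$\{q^{-1/2}(\cos jx,\sin jx)_{j=1}^q: x\in\R\}$ & $2q$ & $1$ & $q$\\
$\{vv^\top: v\in\R^q,\ \|v\|_2=1\}$ & $q(q+1)/2$ & $q-1$ & $\lfloor q^2/4\rfloor$\\
\bottomrule
\end{tabular}
\end{center}

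In the third row the agents maximize a trigonometric polynomial of degree $q$. An action is a single point on a circle, yet the cost is that of describing $q$ points. The reason is that $q$ peaks can be nearly tied. As data accumulate, the server may have to abandon one peak after another, and each peak has to be described in full. Our lower bound shows that this happens on every semialgebraic action set.

The algorithm, called Gap Sketching and Sharing (GSS), needs no assumption on $\cA$ beyond compactness. For $M\ge C_0d^5$ its regret is at most $C_0d\sqrt{MT}$, with no logarithmic factor, and its downlink cost is at most $\frac{d-1}2\log M+O(d\log\log M)$. To leading order, the ball is thus the most expensive action set. Each agent sends at most one bit during the whole run, apart from one message of $O(d\log T)$ bits from a single agent.

\subsection{Related Work}

The closest work is that of Salgia and Zhao~\cite{SZ}. In addition to their algorithm for the ball, they state a downlink lower bound of $\Omega(d\log(MT))$. Our results show that this bound does not hold as stated (Remark~\ref{rem:SZ}).

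One group of studies counts transmitted scalars. For a fixed action set, Wang et al.~\cite{Wang} obtain regret $O(d\sqrt{MT\log T})$ with $O((Md+d\log\log d)\log T)$ scalars in total. For multi-armed bandits they remove $T$ from this count by a private burn-in period, an idea that we use. For stochastic contexts, Amani et al.~\cite{Amani} use $O(dM\log\log(MT))$ scalars and prove that $\Omega(dM)$ bits are necessary. Their converse, like that of~\cite{Shufaro}, bounds the regret of a learner with limited information. Ours must also exploit what the server does not yet know, which is the mechanism behind lower bounds for batched bandits~\cite{Gao}.

A second group limits the uplink and leaves the downlink free~\cite{Hanna,Mitra}. In particular, Lau et al.~\cite{Lau} recently showed that one uplink bit per batch can give nearly optimal regret in linear bandits.

Our code uses the Thompson metric of a convex cone, a close relative of the Hilbert metric. Tholozan~\cite{Tholozan} and Vernicos and Walsh~\cite{VW} proved that Hilbert geometries have volume entropy at most $d-1$. For arbitrary action sets we use the corresponding covering theorem of Arya, da Fonseca and Mount~\cite{AFM}. To our knowledge, the improvement from $d-1$ to $p$ in Lemma~\ref{lem:ties} is new.

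GSS also uses several standard tools: doubly logarithmic batch schedules~\cite{CDS}, designs reweighted by estimated gaps~\cite{Foster}, random-threshold quantization, the median of means in a normed space~\cite{HS}, and coding with side information by graph coloring~\cite{Wits,Davies}.

\section{Problem Formulation}\label{sec:model}

Let $d\ge2$, and let $\cA$ be a compact subset of the unit ball of $\R^d$ with at least two points. At time $t\le T$, agent $j\le M$ plays $a^j_t\in\cA$ and observes $y_t^j=\ip\theta{a_t^j}+\eta_t^j$. The vector $\theta$ is unknown with $\|\theta\|_2\le1$. The noise is i.i.d., centered and $1$-sub-Gaussian. The gap function and the total regret are
\[
\Delta(a)=\max_{a'\in\cA}\ip\theta{a'-a},\qquad R(T)=\sum_{j=1}^M\sum_{t=1}^T\Delta(a^j_t).
\]
A centralized learner has worst-case regret of order at least $\sqrt{MT}$ on each fixed $\cA$, and at least $d\sqrt{MT}$ on the ball~\cite{LS}. We assume $T\ge M$, since the first step alone costs order $M$.

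The agents and the server know $\cA$, $M$ and $T$, and they share a random seed. Bits are exchanged without error between time steps. An agent reads bits from the server at moments determined by its own history, and it learns nothing else from the server. In particular, timing and silence carry no free information. The downlink cost $\Cd$ is the largest number of bits read by any agent in any run. We define $B^*_\cA(M,T,\Lambda)$ as the least $\Cd$ of a policy with $\E R(T)\le\Lambda\sqrt{MT}$ on every instance.

\paragraph{Notation.} We identify $a$ with $(a,1)\in\R^{d+1}$. Let $V$ be the span of these vectors, $n=\dim V\le d+1$, and $K$ their convex hull. The affine functions on $\cA$, including $\Delta$, correspond one-to-one to vectors $v\in V$ through $v(a)=\ip va$. Inequalities between such functions hold pointwise on $\cA$, and $[v,v']$ is the set of functions between $v$ and $v'$. We write $P=\{v\in V:v\ge0\}$, $|\cdot|$ for the Euclidean norm, and $\ri$ for the relative interior. The letter $C$ denotes constants that are universal unless stated otherwise.

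An optimal set is the intersection of $\cA$ with its own span in $V$, so we encode it by the orthogonal projector onto that span. If $\cA$ is semialgebraic, these projectors form a semialgebraic set of matrices. The tie dimension $p$ is the dimension of this set.

\section{Gap Sketching and Sharing}

We describe the structure of GSS in Sec.~\ref{sec:basic} and its implementation in Sec.~\ref{sec:detail}.

\subsection{The Basic Structure of GSS}\label{sec:basic}

GSS keeps track of the gap function up to a constant factor. For levels $k=0,\dots,\bar k$, where $\bar k=\lfloor\log(\sqrt{MT}/d)\rfloor$, let
\[
\eps_k=2^{k-\bar k},\qquad w_k^*=1+\Delta/\eps_k .
\]
Then $d/\sqrt{MT}\le\eps_0\le2d/\sqrt{MT}$, and
\begin{equation}\label{eq:nest}
w_k^*\le w^*_{k'}\le2^{k-k'}w_k^*\qquad\text{for }k'\le k .
\end{equation}
A \emph{sketch} is a positive function $w\in V$. It is \emph{correct at level $k$} if $w_k^*\le w\le4w_k^*$. A correct sketch supplies a good \emph{greedy action} $a_w\in\arg\min_\cA w$. It also shows how long each other action can be explored.

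The algorithm lowers the level from $\bar k$ to $0$ in three stages. First, each agent learns alone until it has spent its share $d\sqrt{T/M}$ of the regret. This brings it to a level $k_0\approx\log M$, however large $T$ is. Second, the agents agree on a common sketch. Their sketches are already within constant factors of one another, so this takes $O(d)$ downlink bits. Third, the server refines the common sketch in $O(\log\log M)$ epochs from one-bit reports.

Since sketches matter only up to constant factors, we quantize them in the Thompson metric
\[
\rho(v,v')=\max_{a\in\cA}\big|\log(v(a)/v'(a))\big| .
\]
A set of positive functions is \emph{separated} if its pairwise distances exceed $1/2$. Let $2^{H(r)}$ be the largest size of a separated subset of $[w,2^rw]$, maximized over positive $w\in V$. Lowering the level by $r$ will cost about $H(r)$ bits.

In the norm $\|v\|_w=\max_\cA|v|/w$, such a subset lies in a ball of radius $2^r$ and has pairwise distances above $\sqrt2-1$. A comparison of volumes gives $H(r)\le n(r+3)$. In particular,
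\begin{equation}\label{eq:ball}
\text{a $\rho$-ball of radius $r$ contains at most $2^{n(2r+3)}$ separated points,}
\end{equation}
and it is covered by that many balls of radius $1/2$.

\subsection{Detailed Description of GSS}\label{sec:detail}

All choices below follow fixed rules known to all parties.

\paragraph{Probes.} For a sketch $w$, the Kiefer--Wolfowitz theorem~\cite[Ch.~21]{LS} gives a distribution $\pi_w$ on $\cA$ such that $\Sigma=\E_{a\sim\pi_w}[aa^\top/w(a)^2]$ is invertible on $V$ and
\begin{equation}\label{eq:KW}
a^\top\Sigma^{-1}a\le n\,w(a)^2\qquad\text{for all }a\in\cA .
\end{equation}
A \emph{probe} with sketch $w\ge1$, level $k$ and integer parameter $t$ lasts $2t$ steps. From the shared seed, the agent independently draws $a\sim\pi_w$ and a real $Z$ with density $f(z)=\frac12(1+|z|)^{-2}$. It plays $a_w$ and $a$ for $\lceil t/w(a)^2\rceil$ steps each, and it plays $a_w$ for the remaining steps. From the two sample means it computes
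\[
X=\frac{\bar y(a_w)-\bar y(a)}{w(a)} .
\]
The outcome of the probe is the bit $\mathbf 1\{X>\nu Z\}$, where $\nu=\eps_k+t^{-1/2}$. Using a difference of rewards avoids having to transmit the optimal reward.

\paragraph{Refinement.} The routine $\textsc{Refine}(w,k,k',t)$ uses $16k$ groups of
\begin{equation}\label{eq:group}
\big\lceil C_1d^2(\eps_k^2+1/t)/\eps_{k'}^2\big\rceil
\end{equation}
probes each. It converts each outcome into
\[
\hat X=\nu\,\frac{\mathbf 1\{X>\nu Z\}-\mathbf 1\{Z<0\}}{f(Z)},\qquad \xi=\hat X\,\frac{\Sigma^{-1}a}{w(a)}\in V,
\]
and averages $\xi$ within each group. Let $\hat\phi\in V$ be a point within $\|\cdot\|_w$-distance $\eps_{k'}/80$ of more than half of the averages, or $0$ if there is none. The output is
\[
\hat w=\tfrac54\big(1+(\hat\phi-\textstyle\min_\cA\hat\phi)/\eps_{k'}\big).
\]

\paragraph{Agreement.} Fix a maximal separated set $\cG$ of positive functions. By \eqref{eq:ball} and greedy coloring, $\cG$ can be colored with $2^{9n}$ colors so that distinct points within distance $3$ have different colors. A ball of radius $3/2$ then contains at most one point of each color.

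\paragraph{Acceptance test.} An agent accepts a new sketch $w'$ only if $1\le\min_\cA w'\le4$ and $w'\ge w/4$ for every sketch $w$ that it has accepted before. By \eqref{eq:nest}, a sequence of correct sketches passes this test. If the test fails, or a message cannot be decoded, the agent plays the greedy action of its last accepted sketch until the end. A party that cannot form a scheduled message sends zeros.

\begin{algorithm}[ht]
\caption{Gap Sketching and Sharing (stopped when the horizon is reached)}
\begin{algorithmic}[1]
\STATE All parties start with $w\equiv3$, which is correct at level $\bar k$.
\FOR{$k=\bar k,\bar k-1,\dots,k_0+1$}
\STATE Each agent replaces its own $w$ by $\textsc{Refine}(w,k,k-1,\eps_k^{-2})$, running all probes itself.
\ENDFOR
\IF{$k_0<\bar k$}
\STATE Agent $1$ uploads a point $g\in\cG\cap[\frac12,2^{\bar k+4}]$ within distance $1/2$ of its sketch.
\STATE The server broadcasts the color of $g$. Each agent decodes $g$ as the point of that color within distance $3/2$ of its own sketch. All parties set $w\leftarrow\sqrt2g$.
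\ENDIF
\FOR{$i=0,\dots,L-1$}
\STATE The probes of $\textsc{Refine}(w,k_i,k_{i+1},t_i)$ run in parallel, each at a different agent that has not yet reported an outcome. These agents upload their bits. The others play $a_w$.
\STATE The server computes $\hat w$. In a fixed maximal separated subset of $[w/4,2^{k_i-k_{i+1}+1}w]$, it finds $g$ within distance $1/2$ of $\hat w$ and broadcasts its index. All parties set $w\leftarrow\sqrt2g$.
\ENDFOR
\STATE Every agent plays $a_w$.
\end{algorithmic}
\end{algorithm}

\paragraph{Setting Policy Parameters.} We take
\[
k_0=\min\{\bar k,\lceil\log(M\log M)\rceil\},\qquad k_{i+1}=\lfloor3k_i/4\rfloor,\qquad t_i=\lceil C_2T2^{-5k_i/4}\rceil .
\]
The number of epochs $L=O(\log\log M)$ is the first index with $k_L=0$. The universal constants $C_1,C_2,C_0$ are chosen large enough, in this order. The times and lengths of all messages are fixed in advance.

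\section{Performance Analysis}

In this section $\cA$ is any compact action set, $M\ge C_0d^5$ and $T\ge M$. The proofs are in Appendix~\ref{app:GSS}, which also checks that there are enough agents to run the probes.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:regret}
On every instance, GSS satisfies $\E R(T)\le C_0\,d\sqrt{MT}$.
\end{theorem}

The proof rests on two lemmas. The first says that refinement preserves correctness, with a factor $2$ to spare for quantization.

\begin{lemma}\label{lem:refine}
If $w$ is correct at level $k>k'$, then with probability at least $1-e^{-2k}$ the output of $\textsc{Refine}(w,k,k',t)$ satisfies $w^*_{k'}\le\hat w\le2w_{k'}^*$.
\end{lemma}

In the last epochs this failure probability is a constant, which is what avoids logarithmic factors. The second lemma shows that a failure cannot undo earlier progress.

\begin{lemma}\label{lem:safe}
Suppose that an agent has accepted a sketch that is correct at level $k$. Whatever happens afterwards, each of its greedy actions has gap at most $16\eps_k$, and the plays of $a$ in a probe with parameter $t$ cost at most $4t\eps_k+2$ in total.
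\end{lemma}

A failure at level $k$ therefore contributes $O(e^{-2k}MT\eps_k)$ to the expected regret. These terms sum to $O(MT\eps_0)$.

\subsection{Communication Cost}

\begin{theorem}\label{thm:comm}
In GSS, each agent sends at most one bit, except for one additional message of $O(d\log T)$ bits from agent $1$. The downlink is a common broadcast, and
\begin{equation}\label{eq:cost}
\Cd\le9n+\sum_{i<L}\lceil H(k_i-k_{i+1}+3)\rceil\le\frac{d-1}2\log M+Cd\log\log M .
\end{equation}
\end{theorem}

The second inequality comes from the following lemma.

\begin{lemma}\label{lem:general}
For every compact $\cA$ and $r\ge0$, we have $H(r)\le\frac{d-1}2r+Cd$.
\end{lemma}

The long message of agent $1$ only serves to inform a server that has no data. If agent $1$ hosts the server, the bound on all traffic between agents is independent of $T$.

\begin{remark}\label{rem:SZ}
Theorem 5.1 of~\cite{SZ} states that, on the ball, regret sublinear in $M$ and $T$ with probability $2/3$ requires $\Omega(d\log(MT))$ downlink bits. Theorems~\ref{thm:regret} and~\ref{thm:comm}, with Markov's inequality, contradict this when $\log T/\log M\to\infty$. The argument in~\cite{SZ} treats parameter, messages and actions as a Markov chain. This leaves out the rewards that an agent observes itself, which GSS uses in its first stage.
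\end{remark}

\section{Lower Bound on Communication Cost}

The converse allows the server to see all data and to send different messages to different agents.

\begin{theorem}\label{thm:lower}
Let $\cA$ be compact and semialgebraic with tie dimension $p$. Let $T\ge M$ and $\Lambda\ge2$. If a policy has $\E R(T)\le\Lambda\sqrt{MT}$ for all $\|\theta\|_2\le1$ under standard Gaussian noise, then
\[
\Cd\ge\frac p2\log M-C_\cA\log\Lambda,
\]
where $C_\cA$ depends only on $\cA$.
\end{theorem}

We sketch the proof for constant $\Lambda$. We choose rewards of size $\sqrt{M/T}$. An agent that stays within its share of the regret then learns only $O(1)$ bits from its own observations. It must nevertheless play actions whose gaps are a fraction $1/M$ of the reward size.

We start from a $p$-dimensional family of exact ties, each spanning a face of $K$, and break the tie by a sequence of ever smaller perturbations. Each perturbation stays invisible, even in the pooled data, until the agents have had to commit to an action. With constant probability it then makes that action suboptimal and leaves a maximal subface tied. The actions played along such a chain of faces have their mean near the relative interior of the original face. Because gaps grow quadratically, these actions locate the face to within $M^{-1/2}$ in all $p$ directions. The agent must therefore have read $\frac p2\log M-O(1)$ bits. The full proof is in Appendix~\ref{app:lower}.

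\section{Leveraging the Tie Dimension}

GSS attains the lower bound without modification, because its codebooks are smaller when $p$ is smaller.

\begin{theorem}\label{thm:ties}
Let $\cA$ be compact and semialgebraic with tie dimension $p$, and let $\delta>0$. For $T\ge M\ge C_0d^5$, GSS has $\Cd\le(p/2+\delta)\log M+C_{\cA,\delta}$.
\end{theorem}

Since $k_0\le\log M+\log\log M+1$ and $L=O(\log\log M)$, the theorem follows from the first inequality in \eqref{eq:cost} and the next lemma, applied with $\delta/2$.

\begin{lemma}\label{lem:ties}
For such $\cA$ and every $\delta>0$, we have $H(r)\le(p/2+\delta)r+C_{\cA,\delta}$ for all $r\ge0$.
\end{lemma}

Functions deep inside the same face of $P$ agree up to a constant factor, so one codeword serves all of them. The difficulty comes from functions that are close to several faces at different scales. We decompose such a function along a chain of faces, find a range of scales in which only one face matters, encode that face, and repeat. See Appendix~\ref{app:ties}.

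The values of $p$ in the introduction are easy to check. A polytope has finitely many optimal sets. For the ball, the optimal sets with $\theta\ne0$ are the points of the sphere. A nonconstant trigonometric polynomial of degree $q$ has at most $q$ maximizers, and $-\prod_{i\le q}(1-\cos(x-x_i))$ realizes any $q$ points. For quadratic forms, the optimal sets correspond to top eigenspaces, and the largest Grassmannian of $\R^q$ has dimension $\lfloor q^2/4\rfloor$.

\section{Conclusion}

We showed that centralized regret in a distributed linear bandit with a semialgebraic action set costs $(p/2+o(1))\log M$ downlink bits per agent, where $p$ is the tie dimension. The result concerns a known horizon and a budget that must hold in every run, and the $o(1)$ term depends on the action set. GSS is not designed to be computationally efficient. Efficient codebooks, and the corresponding constant for the expected number of bits, are left open.

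\appendix

\section{Analysis for GSS}\label{app:GSS}

\subsection{Proof of Lemma~\ref{lem:refine}}

Let $\phi=\Delta-\Delta(a_w)$. Both $\Delta(a)$ and $\Delta(a_w)$ lie in $[0,\eps_kw(a)]$. Given $a$, the variable $X$ therefore has mean $\phi(a)/w(a)\in[-\eps_k,\eps_k]$, and it is sub-Gaussian with variance proxy $2/t$. Integrating over $Z$,
\[
\E[\hat X\mid X,a]=X,\qquad \E[\hat X^2\mid X,a]=\nu^2\int_0^{|X|/\nu}2(1+z)^2\,dz\le\nu^2(1+|X|/\nu)^3 .
\]
Thus $\E[\hat X^2\mid a]\le C\nu^2$ and $\E\xi=\phi$. By \eqref{eq:KW}, we have $\E[\xi^\top\Sigma\xi]\le Cn\nu^2$ and $\|v\|_w^2\le n\,v^\top\Sigma v$ for all $v$. An average of $N$ probes thus has mean squared error at most $Cn^2\nu^2/N$ in $\|\cdot\|_w$.

For $C_1$ large, each group average is within $\eps_{k'}/80$ of $\phi$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the $16k$ groups with probability at least $1-e^{-2k}$. On that event $\hat\phi$ exists. Since two majorities intersect, $h=\hat\phi-\phi$ satisfies
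\[
|h|\le\eps_{k'}w/40\le(\eps_{k'}+\Delta)/10\qquad\text{on }\cA,
\]
where we used $w\le4w_{k'}^*$. It follows that $|\min(\Delta+h)|\le\eps_{k'}/10$. Hence $\hat\phi-\min\hat\phi=\Delta+h-\min(\Delta+h)$ differs from $\Delta$ by at most $(\eps_{k'}+\Delta)/5$. This gives $w_{k'}^*\le\hat w\le\frac32w^*_{k'}$. \qed

\subsection{Proof of Lemma~\ref{lem:safe}}

Let $w$ be the correct sketch and $w'$ the current one. The acceptance test gives $\Delta\le\eps_kw\le4\eps_kw'$ and $1\le\min w'\le4$. So $\Delta(a_{w'})\le16\eps_k$. Since $\Delta\le2$, we also have $\lceil t/w'(a)^2\rceil\Delta(a)\le4t\eps_k+2$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

\emph{There are enough agents.} We have $k_{i+1}\ge3k_i/4-1$ and $\eps_0\ge d/\sqrt{MT}$. By \eqref{eq:group}, epoch $i$ uses at most
\[
Ck_i\big(d^22^{k_i/2}+M2^{-k_i/4}/C_2\big)
\]
probes, where $C$ depends only on $C_1$. The $k_i$ are distinct and $2^{k_0}\le2M\log M$. The total is therefore at most $Cd^2\sqrt M\log^{3/2}M+CM/C_2$. This is at most $M$ when $C_2$ is large and $M\ge C_0d^5$.

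\emph{Correctness.} Call a run of \textsc{Refine} successful if the conclusion of Lemma~\ref{lem:refine} holds. Suppose that the first stage is nonempty and all its runs succeed. All sketches then lie in $[w^*_{k_0},2w^*_{k_0}]$. A point $g\in\cG$ within $1/2$ of the sketch of agent $1$ lies in $[\frac12,2^{\bar k+4}]$ and is within $3/2$ of every sketch. So all agents decode $g$, and $\sqrt2g$ is correct at level $k_0$. Next, suppose that the common sketch $w$ is correct at level $k_i$ and epoch $i$ succeeds. By \eqref{eq:nest}, $\hat w\in[w/4,2^{k_i-k_{i+1}+1}w]$. So the codeword $g$ exists, and $\sqrt2g\in[\hat w,2\hat w]$ is correct at level $k_{i+1}$.

\emph{Scheduled regret.} We bound the regret of a longer run, in which the whole schedule is completed and followed by $T$ greedy steps. If the first stage is nonempty, then $2^{k_0}\ge M\log M$, so
\begin{equation}\label{eq:solo}
M\sum_{k_0<k\le\bar k}d^2k/\eps_k\le Cd\sqrt{MT},\qquad\sum_{k_0<k\le\bar k}d^2k/\eps_k^2\le CT .
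\end{equation}
At level $k$ of that stage, each agent runs at most $Cd^2k$ probes of length $2\eps_k^{-2}$. Also $\sum_it_i\le CT$. The longer run thus has at most $CT$ steps.

By Lemma~\ref{lem:safe}, we may charge an agent $2$ for each probe and $18\eps_k$ for each step, where $k$ is any level at which it has already accepted a correct sketch. By \eqref{eq:solo} and $\eps_k\le1$, the charges for probes total at most $Cd\sqrt{MT}+2M$. Charging every step at its scheduled level gives at most
\[
CM\Big(\sum_{k_0<k\le\bar k}d^2k/\eps_k+\sum_{i<L}t_i\eps_{k_i}+T\eps_0\Big)\le Cd\sqrt{MT}+CM,
\]
because $t_i\eps_{k_i}\le C_2T\eps_02^{-k_i/4}+\eps_{k_i}$.

\emph{Failures.} Agent $j$ can be charged at the scheduled level throughout, unless one of the following events occurs.
\begin{enumerate}
\item Its first failure in the first stage is at level $k$. This has probability at most $e^{-2k}$, and we charge all later steps at level $k$.
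\item It succeeds in the first stage but another agent fails. This has probability at most $M\sum_{k_0<k\le\bar k}e^{-2k}\le2^{-k_0}$, and we charge all later steps at level $k_0$.
\item The first failure overall is in epoch $i$. This has probability at most $e^{-2k_i}$, and we charge all later steps at level $k_i$.
\end{enumerate}
The expected extra charge over all agents is at most $CMT\eps_0(1+\sum_k2^ke^{-2k})\le Cd\sqrt{MT}$. Since $M\le\sqrt{MT}$, the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:general}}

We use the covering theorem of~\cite{AFM}. Let $D$ be a convex body of dimension $m\ge2$ with centroid $w$, and let $0<\tau\le1$. Then $D$ is covered by $C^m\tau^{-(m-1)/2}$ centrally symmetric convex bodies, each of which stays inside $w+(1+\tau)(D-w)$ when dilated by $2$ about its center. For $m=1$, dyadic intervals give such a covering of size $O(1+\log(1/\tau))$. For all $m\le d$, the size is thus at most $C^d\tau^{-(d-1)/2}$.

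Let $w$ be positive, so that it is interior to $P$. There is a linear functional $\lambda$ such that $D=P\cap\{\lambda=1\}$ is compact with centroid $w$~\cite{Vinberg}. Here $\dim D=n-1\le d$.

Every $v\in[w,2^rw]$ is within distance $1$ of $w+2^ju$ for some $u\in D$ and some integer $0\le j\le\lceil r\rceil$. Indeed, if $\lambda(v-w)\le1$, add $(1-\lambda(v-w))w$ to $v$. Otherwise, round $\lambda(v-w)$ up to a power of $2$.

Apply the covering theorem with $\tau=2^{-j}$. If $u$ lies in a body with center $c$, then $c\pm2(u-c)+\tau w\ge0$. So $|u-c|\le\frac12(c+\tau w)$ pointwise. Hence $w+2^jc$ is positive and within distance $1$ of $w+2^ju$. Summing over $j$, we cover $[w,2^rw]$ by $C^d2^{(d-1)r/2}$ balls of radius $2$. Now use \eqref{eq:ball}. \qed

\subsection{Proof of Theorem~\ref{thm:comm}}

No agent reports two outcomes. The message of agent $1$ takes $\lceil H(\bar k+5)\rceil\le n(\bar k+8)$ bits, and $\bar k\le\log T$. The color takes $9n$ bits, and epoch $i$ takes $\lceil H(k_i-k_{i+1}+3)\rceil$ bits. By Lemma~\ref{lem:general}, the sum over epochs is at most $\frac{d-1}2k_0+CdL$. \qed

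\section{The Geometry of Ties}\label{app:geom}

From here on $\cA$ is semialgebraic, and constants may depend on $\cA$. We use the following standard facts~\cite{BCR,vdD}. Sets and maps defined by first-order formulas from semialgebraic data are semialgebraic, and choices can be made semialgebraically. A semialgebraic map on an open set is $C^2$ on a dense open semialgebraic subset of full measure. Closures and images do not raise dimension, and injections preserve it. If all fibers of a map have dimension at least $k$, then the image has dimension at least $k$ below that of the domain.

For $u\in P$, let $E[u]=\{v\in P:v\le tu\text{ for some }t>0\}$. This is the smallest face of $P$ containing $u$, and every face has this form. We encode a face by the projector onto its span.

Let $g$ be positive. A \emph{$g$-center} of a face $E$ is a point $c\in E\cap[0,g]$ such that $v\le nc$ for all $v\in E\cap[0,g]$. To see that one exists, choose a basis of the span of $E$ inside $E\cap[0,g]$ with determinant of maximal absolute value. Every $v\in E\cap[0,g]$ has coefficients in $[-1,1]$ in this basis, so the average of the basis is a center. The center of $\{0\}$ is $0$. We fix a choice $c_g(E)$ that is semialgebraic in $(g,E)$.

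\begin{lemma}\label{lem:geom}
The family of all faces of $P$ has dimension $p$. If $p\ge1$, there is also a semialgebraic $C^2$ map $s\mapsto u_s\in P$, defined on a ball around $0\in\R^p$, with the following properties. Write $F_s=\{x\in K:u_s(x)=0\}$.
\begin{enumerate}
\item[(a)] Each $F_s$ is nonempty, and $\dist(x,F_s)\to0$ as $s\to0$ for every $x\in F_0$.
\item[(b)] For $x\in\ri F_0$, the Hessian of $s\mapsto u_s(x)$ at $0$ is positive definite.
\item[(c)] $|u_s|\le1/2$, and the last coordinate of $u_s\in\R^{d+1}$ does not depend on $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The dual cone $P^*$ is generated by $K$. By Moreau's decomposition, every $z\in V$ can be written uniquely as
\[
z=u(z)-x(z),\qquad u(z)\in P,\quad x(z)\in P^*,\quad\ip{u(z)}{x(z)}=0 .
\]
The maps $u$ and $-x$ are $1$-Lipschitz gradients of convex functions. Let $\Omega$ be a dense open semialgebraic set on which $u$ is $C^2$ and the ranks of $J=Du$ and $I-J$ are locally constant. On $\Omega$, $J$ is symmetric and $0\preceq J\preceq I$. Put
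\[
\kappa=\max_\Omega\operatorname{rank}(J-J^2),\qquad E(z)=P\cap x(z)^\perp,\qquad F(z)=P^*\cap u(z)^\perp .
\]

\emph{Step 1: the faces $E(z)$, $z\in\Omega$, form a family of dimension at most $\kappa$.}
The fiber of $u$ through $z$ is the convex set $u(z)-F(z)$. By the constant rank theorem, near $z$ it is a manifold without boundary of dimension $\dim\ker J$. Hence $x(z)\in\ri F(z)$ and $\dim F(z)=\dim\ker J$. In the same way, $u(z)\in\ri E(z)$ and $\dim E(z)=\dim\ker(I-J)$.

A function in $P$ that vanishes at a point of $\ri F(z)$ vanishes on $F(z)$. So $E(z)\perp F(z)$, and $E(z')=E(z)$ for all $z'\in\ri E(z)-\ri F(z)$. This set contains $z$ and is open in a subspace of dimension $n-\operatorname{rank}(J-J^2)\ge n-\kappa$. Every fiber of $E(\cdot)$ on $\Omega$ thus has dimension at least $n-\kappa$, which proves the claim.

\emph{Step 2: all faces form a family of dimension at most $\kappa$.}
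Let $\cZ$ be the closure of $\{c_1(E(z)):z\in\Omega\}$, where centers are taken for the constant function $1$. By Step 1, $\dim\cZ\le\kappa$. It suffices to show that every nonzero face $E$ equals $E[c]$ for some $c\in\cZ$.

Write $E=E[\bar u]$ with $\bar u\le1/2$, and let $D$ be a compact base of $P$ through $\bar u$. The convex hull of the graph of $\dist(\cdot,E)$ over $D$ is compact. As $E$ is a face, its only point above $\bar u$ is $(\bar u,0)$. For $\delta>0$, separate $(\bar u,\delta^2)$ from this hull and extend linearly from $D$. This gives $\xi\in V$ with
\[
\ip{\bar u}\xi=\delta^2,\qquad\ip v\xi\ge\dist(v,E)\quad\text{for all }v\in P .
\]
In particular $\xi\in P^*$. For $z=\bar u-\xi$, the vector $h=\bar u-u(z)=\xi-x(z)$ satisfies
\[
|h|^2=\ip{\bar u}\xi-\ip{\bar u}{x(z)}-\ip{u(z)}\xi\le\delta^2 .
\]
By density, some $z_\delta\in\Omega$ has $|u(z_\delta)-\bar u|\le2\delta$ and $|x(z_\delta)-\xi|\le2\delta$. Let $c^\delta=c_1(E(z_\delta))$. Since $c^\delta\perp x(z_\delta)$, we have $\dist(c^\delta,E)\le\ip{c^\delta}\xi\le2\delta|c^\delta|$. For small $\delta$ we also have $u(z_\delta)\le1$, and hence $u(z_\delta)\le nc^\delta$. The points $c^\delta$ are bounded. Any limit point $c$ as $\delta\to0$ lies in $\cZ\cap E$ and satisfies $\bar u\le nc$. So $E[c]=E$.

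\emph{Step 3: $p=\kappa$.}
The optimal sets are the nonempty sets $\cA\cap v^\perp$ with $v\in P$. Such a set depends only on $E[v]$. So $p$ is at most the dimension of the family of faces, which is at most $\kappa$. If $\kappa=0$ we are done.

Let $\kappa\ge1$, and take $z_0$ in the open subset of $\Omega$ where the rank is $\kappa$. For every $z\in\Omega$, the function $\ip{u(\cdot)}{x(z)}$ is minimal at $z$, so $J(z)x(z)=0$. The gradient of $\ip{u(\cdot)}{x(z_0)}$ at $z$ is therefore $J(z)(x(z_0)-x(z))$. Since $Dx=J-I$, its Hessian at $z_0$ is $J-J^2$. In particular $x(z_0)\ne0$.

Identify the range of $J(z_0)-J(z_0)^2$ with $\R^\kappa$. For $s$ in this range, put $u_s=u(z_0+s)$ and $x_s=x(z_0+s)$. By continuity, on a small ball each function $s'\mapsto\ip{u_{s'}}{x_s}$ is strictly convex. It is nonnegative, so its only zero is $s'=s$. The cones $F(z_0+s)$ are thus distinct and nonzero. So are the optimal sets that generate them, and $p\ge\kappa$.

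\emph{Step 4: the three properties.}
The Hessian of $s\mapsto u_s(x)$ at $0$ is linear in $x$. It is positive semidefinite for $x\in F(z_0)$ and positive definite for $x=x(z_0)$. If $x\in\ri F_0$, then $x-t\,x(z_0)\in F(z_0)$ for small $t>0$. This gives (b).

For each $x$, the function $z\mapsto\dist(x,K\cap u(z)^\perp)$ is semialgebraic on the open set of Step 3, hence continuous almost everywhere. It is also $1$-Lipschitz in $x$. Using a countable dense set of $x$, we see that almost every choice of $z_0$ gives (a).

We may further choose $z_0$ so that the last coordinate $b_s$ of $u_s$ either vanishes for all small $s$ or is nonzero at $s=0$. In the second case, replace $u_s$ by $(b_0/b_s)u_s$. This preserves $F_s$. It also preserves the Hessians in (b), because $u_s(x)$ and its gradient vanish at $s=0$. A constant rescaling completes (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

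We may assume $p\ge1$. Take $u_s$ and $F_s$ from Lemma~\ref{lem:geom}, and let $m=\dim F_0$.

\subsection{A tree of faces}

Let $G$ be a compact convex set that is not a point. Every $x\in G$ is missed by some maximal proper face of $G$. This is clear for $x\in\ri G$. Otherwise, extend a segment from $x$ through $\ri G$ to a boundary point $x'$, and take a maximal proper face containing $x'$. By compactness, finitely many maximal proper faces have empty intersection. We call them the children of $G$. They are exposed faces, because every proper face lies in a proper exposed face. A point is its own only child.

This defines a finite tree of depth $m$ with root $F_0$. Let $N$ be its number of nodes. A leaf $\ell$ is a chain $F_0=G_0\supseteq\dots\supseteq G_m$, where $G_m$ is a point. We say that $(x_0,\dots,x_m)\in K^{m+1}$ \emph{follows} $\ell$ if, for each $i<m$, $G_{i+1}$ is the child of $G_i$ farthest from $x_i$. Equal distances are resolved by a fixed order.

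\begin{lemma}\label{lem:tree}
There is $\delta>0$ with the following property. If $(x_0,\dots,x_m)$ follows $\ell$ and $\dist(x_i,G_i)\le\delta$ for all $i$, then $s\mapsto\sum_iu_s(x_i)$ is $\delta$-strongly convex on $\{|s|\le\delta\}$.
\end{lemma}

\begin{proof}
By compactness there is $\delta'>0$ such that following $\ell$ implies $\dist(x_i,G_{i+1})\ge\delta'$ whenever $G_i$ is not a point. Consider the compact set of tuples that satisfy these inequalities and have $x_i\in G_i$ for all $i$.

For such a tuple, the smallest face containing $x_i,\dots,x_m$ is $G_i$. This is clear when $G_i$ is a point. Otherwise, by backward induction, that face contains the maximal proper face $G_{i+1}$ and a point of $G_i$ outside it. Taking $i=0$, the mean of the tuple lies in $\ri F_0$. By Lemma~\ref{lem:geom}(b), the Hessian at $s=0$ is positive definite. Continuity and compactness give a uniform lower bound for nearby tuples and small $s$.
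\end{proof}

\subsection{The hard instances}

For each edge $G_{i-1}\supseteq G_i$, fix $\psi_i\in V$ with $|\psi_i|\le1/2$ that is nonnegative on $G_{i-1}$ and vanishes there exactly on $G_i$. Put $G_{-1}=K$ and $\psi_0=u_0$. Each $\psi_i$ is $1$-Lipschitz and bounded by $1$ in absolute value on $K$. By the \L ojasiewicz inequality~\cite{BCR}, there are $0<c\le1\le q$ such that, along every chain,
\[
\psi_i(x)\ge c\,\dist(x,G_i)^q\qquad\text{for }x\in G_{i-1},\ 0\le i\le m .
\]
Let $A=\max\{16N^2,(8N+m+4)/\delta\}$. Starting from $\beta_m=1$, define in decreasing order of $i$
\[
\sigma_i=A\Lambda\beta_i,\qquad\gamma_i=\sigma_i^q/c,\qquad\beta_{i-1}=A\gamma_i^2 .
\]
Then $\beta_i\le\sigma_i\le\gamma_i\le\gamma_0\le\Lambda^C$ and $\sum_{l>i}\gamma_l\le\beta_i$ for $0\le i\le m$. Also $\sigma_{i-1}\ge2\gamma_i$ for $i\ge1$. We may assume $M\ge\Lambda\gamma_0^2$, since otherwise the claimed bound is negative for large $C_\cA$.

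A semialgebraic function of $t>0$ that tends to $0$ as $t\to0$ is bounded near $0$ by a positive power of $t$. By Lemma~\ref{lem:geom}(a), we can therefore choose $r_0\in[\Lambda^{-C},\delta]$ such that, for all $|s|\le r_0$ and all leaves,
\[
\gamma_0|u_s-u_0|\le1/2,\qquad\gamma_0\dist(G_m,F_s)\le1 .
\]

Let $W=M/\Lambda\ge\gamma_0$ and $\eps=1/\sqrt{MT}$. For $|s|\le r_0$ and a leaf $\ell$, put
\[
U=Wu_s+\sum_{i=1}^m\gamma_i\psi_i=(U',b)\in\R^d\times\R,\qquad\theta_{s,\ell}=-\eps U' .
\]
Then $\|\theta_{s,\ell}\|_2\le\eps W\le1$. The mean reward is $\eps(b-U(a))$, and the gap is $\eps(U(a)-\min_KU)$. By Lemma~\ref{lem:geom}(c), $b=b_\ell$ does not depend on $s$. For a node $v$ of depth $i$, define $\theta_{s,v}$ in the same way, with the sum stopped at $i$. Let $\Pr_{s,v}$ be the corresponding law.

\begin{lemma}\label{lem:U}
We have $-\beta_0\le\min_KU\le1$. For all $x\in K$ and $0\le i\le m$,
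\[
Wu_s(x)\le U(x)+\beta_0,\qquad\sigma_i\dist(x,G_i)\le U(x)+\beta_i+m+2 .
\]
\end{lemma}

\begin{proof}
The bounds involving $\beta_0$ follow from $\sum_{l\ge1}\gamma_l\le\beta_0$. All $\psi_l$ vanish on $G_m$, so $U\le1$ at the point of $F_s$ nearest to $G_m$.

Let $S_i=\sum_{l=0}^i\gamma_l\psi_l$. We claim that $S_i(x)\ge\sigma_i\dist(x,G_i)-(i+1)$ on $K$. For $x'\in G_{i-1}$,
\[
\gamma_i\psi_i(x')\ge(\sigma_i\dist(x',G_i))^q\ge\sigma_i\dist(x',G_i)-1 .
\]
This is the claim for $i=0$. For $i\ge1$, let $x'$ be the point of $G_{i-1}$ nearest to $x$. By induction,
\[
S_i(x)\ge(\sigma_{i-1}-\gamma_i)|x-x'|+\sigma_i\dist(x',G_i)-(i+1).
\]
The claim follows because $\sigma_{i-1}-\gamma_i\ge\sigma_i$. Finally, $Wu_s\ge\gamma_0u_s\ge\gamma_0\psi_0-1$, so $U\ge S_i-1-\beta_i$.
\end{proof}

\subsection{Forcing the agent along a chain}

Pick an agent uniformly at random, and denote its actions, rewards and noise by $a_t,y_t,\eta_t$. Let $T_i=\lfloor T/\beta_i\rfloor\ge T/(2\beta_i)$. Let $x_i\in K$ be the average of its first $T_i$ actions. Fix $s$ with $|s|\le r_0$.

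\emph{The agent follows the true leaf with constant probability.} For a node $v$ of depth $i\ge1$, let $A_v$ be the event that $(x_0,\dots,x_m)$ follows a leaf below or equal to $v$. It is determined by the first $T_{i-1}$ steps. The mean rewards at $v$ and at its parent differ by at most $\eps\gamma_i$. Up to time $T_{i-1}$, the two laws of the history of all agents therefore have relative entropy at most $MT_{i-1}\eps^2\gamma_i^2/2\le1/(2A)$ nats. By Pinsker's inequality, their probabilities of $A_v$ differ by at most $A^{-1/2}$. The events of the children of a node partition the event of that node. Summing down the tree,
\begin{equation}\label{eq:follow}
\sum_\ell\Pr\nolimits_{s,\ell}\big((x_0,\dots,x_m)\text{ follows }\ell\big)\ge1-NA^{-1/2}\ge\frac34 .
\end{equation}

\emph{Its actions are accurate.} The expected regret of the agent is at most $\Lambda\eps T$. Under $\Pr_{s,\ell}$ this reads
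\begin{equation}\label{eq:budget}
\E\sum_t\big(U(a_t)-\textstyle\min_KU\big)\le\Lambda T .
\end{equation}
With probability at least $1-1/(4N)$, the sum is at most $4N\Lambda T$. Then $U(x_i)\le1+8N\Lambda\beta_i$ for every $i$. By Lemma~\ref{lem:U} and the choice of $A$,
\begin{equation}\label{eq:accurate}
\dist(x_i,G_i)\le\delta\ \text{ for all }i,\qquad\sum_iu_s(x_i)\le\tau:=\Lambda^C/M .
\end{equation}

\emph{Its own rewards are uninformative.} Let $h_t=-\eps U(a_t)$. The log-likelihood ratio (in nats) of its rewards against rewards with constant mean $\eps b_\ell$ is
\[
\mathcal L_{s,\ell}=\sum_t\big(h_t(y_t-\eps b_\ell)-h_t^2/2\big).
\]
Under $\Pr_{s,\ell}$ this equals $\sum_th_t\eta_t+\frac12\sum_th_t^2$. On $K$ we have $U-\min U\le3W$, so $U^2\le6W(U-\min U)+2\beta_0^2$. By \eqref{eq:budget},
\[
\E\sum_th_t^2\le\eps^2(6W\Lambda T+2\beta_0^2T)=6+2\beta_0^2/M\le8 .
\]
Thus $\E|\mathcal L_{s,\ell}|\le\sqrt8+4\le7$. With probability at least $1-1/(4N)$, we have $\mathcal L_{s,\ell}\le28N$.

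Let $\cE_{s,\ell}$ be the set of trajectories $(a_t,y_t)_{t\le T}$ that follow $\ell$, satisfy \eqref{eq:accurate}, and have $\mathcal L_{s,\ell}\le28N$. There are at most $N$ leaves, so \eqref{eq:follow} gives
\begin{equation}\label{eq:good}
\sum_\ell\Pr\nolimits_{s,\ell}(\cE_{s,\ell})\ge1/4\qquad\text{for every }|s|\le r_0 .
\end{equation}

\subsection{Counting messages}

For $\omega\in\{0,1\}^{\Cd}$, let the agent run in isolation and read the successive bits of $\omega$, followed by zeros if needed. With the same seeds and noise, its real trajectory equals one of these $2^{\Cd}$ isolated trajectories. Let $Q_{\ell,\omega}$ be the law of the isolated run when every reward is $\mathcal N(\eps b_\ell,1)$. This law does not depend on $s$. A union bound over $\omega$ and a change of measure in each isolated run give
\[
\Pr\nolimits_{s,\ell}(\cE_{s,\ell})\le e^{28N}\sum_\omega Q_{\ell,\omega}(\cE_{s,\ell}).
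\]
Suppose that a trajectory lies in both $\cE_{s,\ell}$ and $\cE_{s',\ell}$. The function in Lemma~\ref{lem:tree} is then nonnegative, $\delta$-strongly convex, and at most $\tau$ at $s$ and $s'$. Evaluating it at the midpoint gives $|s-s'|^2\le8\tau/\delta$. We now average \eqref{eq:good} over $s$ uniform in the ball of radius $r_0$ and apply Fubini's theorem:
\[
\frac14\le Ne^{28N}\,2^{\Cd}\Big(\frac{\sqrt{8\tau/\delta}}{r_0}\Big)^p\le2^{\Cd}\Lambda^CM^{-p/2}.
\]
Taking logarithms proves the theorem. \qed

\section{Proof of Lemma~\ref{lem:ties}}\label{app:ties}

For positive $g$, let $\cZ_g=\{c_g(E):E\text{ a face of }P\}\subset[0,g]$. By Lemma~\ref{lem:geom}, $\dim\cZ_g\le p$. No constant below depends on $g$.

\paragraph{Step 1: covering the centers.} We claim that for $r\ge1$, the set $g+2^r\cZ_g$ is covered by $C2^{pr/2}$ $\rho$-balls of radius $C$.

We use the Yomdin--Gromov lemma~\cite{Gromov,Burguet}. It states that a semialgebraic subset of $[-1,1]^n$ of dimension at most $p$ is the union of the images of finitely many $C^2$ maps $\varphi$ on cubes $(0,1)^{p'}$, $p'\le p$, whose first and second partial derivatives are bounded by $1$. The number of maps is bounded uniformly over any semialgebraic family of sets.

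By John's theorem, $V$ has coordinates whose Euclidean norm lies between $n^{-1/2}\|\cdot\|_g$ and $\|\cdot\|_g$. In these coordinates, $\cZ_g$ lies in $[-1,1]^n$. It belongs to a single semialgebraic family, indexed by $g$ and the basis. So $\cZ_g$ is the union of $C$ images of maps $\varphi$ whose first and second derivatives are bounded by $C$ in $\|\cdot\|_g$.

Let $\tau=2^{-r}$. Moving $s$ to the nearest point of $[\tau,1-\tau]^{p'}$ changes $\varphi(s)$ by at most $C\tau g$ pointwise. This moves $g+\varphi(s)/\tau$ by a bounded $\rho$-distance. Cut $[\tau,1-\tau]$ into $O(\tau^{-1/2})$ intervals, each shorter than both $\sqrt\tau$ and its distance to $\{0,1\}$. If $s,s'$ lie in the same product of intervals, then $2s-s'$ lies in the cube. By Taylor's formula,
\[
0\le\varphi(2s-s')\le2\varphi(s)-\varphi(s')+C\tau g .
\]
Hence $g+\varphi(s')/\tau\le C(g+\varphi(s)/\tau)$, and likewise with $s$ and $s'$ exchanged. This proves the claim.

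\paragraph{Step 2: finding a scale with one dominant face.} Let $r_i=Q^i$ for $0\le i\le n+1$, where $Q\ge2$ is chosen below. We claim that for every $u\in[0,g]$ there are $1\le i\le n+1$ and $c\in\cZ_g$ with
\begin{equation}\label{eq:dominant}
\rho(g+2^{r_i}u,\ g+2^{r_i}c)\le r_{i-1}+\log(n+1).
\end{equation}

Set $u_1=u$. While $u_j\ne0$, define
\[
c_j=c_g(E[u_j]),\qquad\lambda_j=\max\{\lambda:\lambda c_j\le u_j\},\qquad u_{j+1}=u_j-\lambda_jc_j .
\]
Then $E[u_{j+1}]\subset E[u_j]$, and $c_j\notin E[u_{j+1}]$ by maximality of $\lambda_j$. The dimension of the face drops at each step. So $u=\sum_j\lambda_jc_j$ with at most $n$ terms, and $\lambda_jc_j\le u_j\le nc_j$.

One of the $n+1$ intervals $[2^{-r_i},2^{-r_{i-1}})$ contains no $\lambda_j$. For this $i$, let $c=c_j$ for the first $j$ with $\lambda_j\ge2^{-r_{i-1}}$, and let $c=0$ if there is no such $j$. All earlier coefficients are below $2^{-r_i}$. Therefore
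\[
2^{-r_{i-1}}c\le u\le nc+n2^{-r_i}g,
\]
which gives \eqref{eq:dominant}.

Put $\alpha=p/2+\delta$. Consider the functions within distance $r_{i-1}+\log(n+1)+1$ of $g+2^{r_i}\cZ_g$. By Step 1 and \eqref{eq:ball}, they are covered by balls of radius $1/2$ around a set $S_i(g)$ with $\log|S_i(g)|\le pr_i/2+Cr_{i-1}$. Here $C$ does not depend on $Q$. For $Q$ large in terms of $\cA$ and $\delta$,
\begin{equation}\label{eq:kraft}
\sum_{i=1}^{n+1}|S_i(g)|\,2^{-\alpha r_i}\le1 .
\end{equation}

\paragraph{Step 3: iteration.} Fix a positive $w$ and $r\ge0$. We build a tree whose nodes are labeled by pairs $(t,g)$, with root $(0,\sqrt2w)$. A node with $t<r$ has the children $(t+r_i,g')$ for $1\le i\le n+1$ and $g'\in S_i(g)$. A node with $t\ge r$ is a leaf. By \eqref{eq:kraft}, the sum of $2^{-\alpha t}$ over the leaves is at most $1$. Every leaf has $t<r+r_{n+1}$, so there are at most $2^{\alpha(r+r_{n+1})}$ leaves.

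For $v\in[w,2^rw]$ and $t\ge0$, put $v_t=w+2^{t-r}v$. Then $v_0$ is within $1/2$ of $\sqrt2w$. Suppose that $(t,g)$ is an internal node with $\rho(v_t,g)\le1/2$. The function $u=2^{t-r-1}v$ lies in $[0,g]$. For every $i$,
\[
v_{t+r_i}=v_t+2(2^{r_i}-1)u
\]
is within distance $1$ of $g+2^{r_i}u$. By \eqref{eq:dominant}, some child $(t+r_i,g')$ has $\rho(v_{t+r_i},g')\le1/2$.

We thus reach a leaf $(t,g)$ with $\rho(v_t,g)\le1/2$. There $v\le v_t\le2^{r_{n+1}+1}v$. So $[w,2^rw]$ is covered by $2^{\alpha(r+r_{n+1})}$ balls of radius $r_{n+1}+2$. By \eqref{eq:ball}, $H(r)\le\alpha r+C_{\cA,\delta}$. \qed

\end{document}
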